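# A Capacity Law for the Ranks in Hierarchical Approximate Factorizations of Sparse SPD Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a form of the low-rank property that holds for every sparse symmetric positive definite (SPD) matrix $A$. Give each vertex $x$ of the graph of $A$ the weight $\nu_x=A_{xx}(A^{-1})_{xx}$. In the Schur complement onto two sets $X$ and $Y$, the $k$-th singular value of the scaled off-diagonal block is then at most $2\exp(-k/(9\operatorname{cap}(X,Y)))$, where $\operatorname{cap}$ is the capacity in the weighted graph. The rate is optimal up to the constant.

We also bound the ranks that Sparsified Nested Dissection encounters, including the effect of all earlier truncations, in exact arithmetic and with the truncated SVD. Suppose that the unknowns fill a square or cubic lattice, and that the weights of the submatrices on boxes of side $m$ are $O(\log m)$. At any fixed tolerance $\varepsilon$ below an absolute constant, the factorization then takes $O(n)$ operations in two dimensions. In three dimensions it takes $O(n)$ storage and $O(n^{1+\varepsilon^{1/6}}\log^7n)$ operations. With a smaller tolerance and a randomly shifted partition, every SPD matrix on a three-dimensional lattice is factorized to any relative accuracy in an expected $\sum_x\nu_x^3$ operations, up to logarithmic factors. The same bound in four dimensions would give triangle detection in nearly quadratic time.

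## 1. Introduction

Hierarchical approximate factorizations solve a sparse SPD system
$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$
by alternating block Gaussian elimination with low-rank compression. Two examples are the Hierarchical Interpolative Factorization [11] and Sparsified Nested Dissection (spaND) [3].

We recall the compression step in the second-order form of Klockiewicz, Cambier, Humble, Tchelepi and Darve [12]. Let $S$ be the current trailing matrix, let $p$ be a cluster scaled so that $S_{pp}=I$, and let $w$ denote the other variables. Choose an orthogonal matrix $(Q_f\ \ Q_c)$ such that $E=Q_f^\top S_{pw}$ has norm at most $\varepsilon$. For a vector $\xi$, put $\xi_f=Q_f^\top\xi_p$ and $\xi'=(Q_c^\top\xi_p,\xi_w)$. Then
$$\xi^\top S\xi+|E\xi_w|^2=|\xi_f+E\xi_w|^2+\xi'^\top S'\xi',\qquad S'=\begin{pmatrix}I&Q_c^\top S_{pw}\\ S_{wp}Q_c&S_{ww}\end{pmatrix}.\tag{1.1}$$
The algorithm accepts the error $|E\xi_w|^2$ and continues with the smaller matrix $S'$.

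This step is algebraic, and it succeeds on every SPD matrix. It saves work only if $Q_c$ has few columns. The usual explanation of this *low-rank property* is the regularity of elliptic equations, which leaves two questions open. Which property of a general SPD matrix makes the ranks small? And do they stay small after many levels of truncation? The second question matters because, at a fixed tolerance, the computed trailing matrices can be far from the exact Schur complements.

We answer both questions in terms of one quantity. Group the unknowns into blocks called *sites*, for example single unknowns or the unknowns of one mesh vertex. Two distinct sites are *coupled*, written $x\sim y$, if $A_{xy}\ne0$. Define
$$\nu_x=\operatorname{tr}\big(A_{xx}(A^{-1})_{xx}\big),\qquad \mathcal D(\chi)=\sum_{\{x,y\}:\,x\sim y}(\nu_x+\nu_y)(\chi_x-\chi_y)^2,\tag{1.2}$$
where $\chi$ is a real function on the sites. The *capacity* of two disjoint sets of sites is
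$$\operatorname{cap}(X,Y)=\min\{\mathcal D(\chi):\ \chi=1\text{ on }X,\ \chi=0\text{ on }Y\}.$$
We show that the numerical rank of the scaled interaction between $X$ and $Y$ is at most
$$9\operatorname{cap}(X,Y)\log(2/\varepsilon).$$
The exact rank is bounded by the size of a separator. For a face of side $m$ in a $d$-dimensional lattice, this size is of order $m^{d-1}$. With bounded weights, the capacity is only $O(m^{d-2}\log m)$. Thus compression removes one dimension, whether or not the matrix comes from a differential equation.

### 1.1. Context

Nested dissection [9] takes $O(n^{3/2})$ operations in two dimensions and $O(n^2)$ in three. Ho and Ying [11] conjectured that compressing the separators gives linear and quasilinear cost, respectively. Their estimates, like those for spaND [3, 12], assume bounds on the ranks. In [13] the ranks are instead limited by construction.

For elliptic operators, low-rank approximations of exact inverses and Schur complements are known to exist [2, 4, 8]. The sharp local approximation rate for measurable coefficients was obtained recently by Jin and by Hauck, Ma and Peterseim; see [10]. Ellipticity also underlies the quasilinear factorization of [18]. The algebraic estimates of [1, 7] need no differential equation, but they deteriorate with the condition number. Quasilinear approximate elimination is also known for graph Laplacians [14], where it relies on the signs of the entries.

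### 1.2. Contributions

1. We prove the capacity law for every SPD matrix on every graph (Theorem 2.2). Its rate is optimal up to the constant.
2. We bound the ranks in the multilevel algorithm by a linear recursion whose leading term is the capacity (Theorem 3.3). This holds for every SPD matrix, every spaND partition and every $\varepsilon\in(0,1)$.
3. On lattices, and for $\varepsilon$ below a constant depending only on $d$, we solve the recursion (Theorem 3.5). If the unknowns fill a cube and the local weights grow at most logarithmically, a fixed tolerance gives linear cost in two dimensions. In three dimensions it gives linear storage and $O(n^{1+\varepsilon^{1/6}}\log^7 n)$ operations (Corollary 3.6).
4. With a small tolerance and a randomly shifted partition, spaND is a direct solver for every SPD matrix on a three-dimensional lattice. Its expected cost is $\sum_x\nu_x^3$, up to logarithmic factors (Corollary 3.7). This is quasilinear even for some matrices whose well-separated blocks have rank of order $n^{1/3}$.
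5. A bound of the same form in four dimensions would detect triangles in $k$-vertex graphs in $k^{2+o(1)}$ arithmetic operations (Proposition 4.1).

All statements about the algorithm assume exact arithmetic, and truncation of the SVD of each scaled block at the absolute threshold $\varepsilon$. A dense factorization or SVD of order $r$ is counted as $O(r^3)$ operations.

Section 2 contains item 1, and Section 3 contains items 2–4. Section 4 gives examples and item 5, and Section 5 concludes.

## 2. The low-rank property of a general SPD matrix

We write $|X|$ for the number of unknowns in a set of sites $X$. A function on the sites is identified with the diagonal matrix that multiplies by it, and $[B,C]=BC-CB$.

The weights (1.2) and the singular values defined below are unchanged by a change of basis within each site. We therefore assume throughout the proofs that $A_{xx}=I$. Then $\|A_{xy}\|\le1$ and $\nu_x=\operatorname{tr}(A^{-1})_{xx}\ge|x|$.

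### 2.1. Scaled off-diagonal blocks

Let $X$ and $Y$ be disjoint sets of sites. Let $T$ be the Schur complement of $A$ onto $X\cup Y$, and let $G=A^{-1}$. We denote by $\sigma_i=\sigma_i(A;X,Y)$ the singular values of
$$T_{XX}^{-1/2}T_{XY}T_{YY}^{-1/2},$$
in decreasing order and extended by zeros.

Changes of basis within $X$ and within $Y$ reduce $T$ to a direct sum of an identity matrix and blocks $\left(\begin{smallmatrix}1&\sigma_i\\ \sigma_i&1\end{smallmatrix}\right)$. Inverting these blocks shows that the $\sigma_i$ are also the singular values of $G_{XX}^{-1/2}G_{XY}G_{YY}^{-1/2}$, and that
$$\operatorname{tr}(T_{XX}G_{XX})=|X|+\sum_i\frac{\sigma_i^2}{1-\sigma_i^2}.\tag{2.1}$$
The $\sigma_i$ are thus the cosines of the principal angles between the two coordinate subspaces, in the inner product given by either $T$ or $G$. They do not increase when either subspace is replaced by a smaller one.

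Let $\mathcal V_k$ be the space of vectors $h=G_{\cdot Y}G_{YY}^{-1/2}a$, where $a$ lies in the span of the first $k$ right singular vectors of $G_{XX}^{-1/2}G_{XY}G_{YY}^{-1/2}$. For such a vector, $Ah$ vanishes outside $Y$ and $h^\top Ah=|a|^2$. For a set of sites $U$, put
$$e_U(h)=\min\{v^\top Av:\ v_U=h_U\}=h_U^\top G_{UU}^{-1}h_U.$$
These quadratic forms increase with $U$ and are at most $h^\top Ah$. On $\mathcal V_k$, the eigenvalues of $e_X$ relative to $h^\top Ah$ are $\sigma_1^2,\dots,\sigma_k^2$.

### 2.2. The capacity law

For any symmetric matrix $B$ and any function $\psi$ on the sites,
$$(\psi v)^\top B(\psi v)=(\psi^2v)^\top Bv-\tfrac12v^\top[\psi,[\psi,B]]v.\tag{2.2}$$
We estimate the last term after summing over a family of vectors.

**Lemma 2.1.** *If $0\preceq H\preceq A^{-1}$, then $|\operatorname{tr}(A_{xy}H_{yx})|\le\frac12(\nu_x+\nu_y)$, and*
$$\big|\operatorname{tr}(H[\psi,[\psi,A]])\big|\le\mathcal D(\psi).$$

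*Proof.* Write $H=\sum_bv^b(v^b)^\top$, so that $\sum_b|v_x^b|^2\le\nu_x$. The first claim follows from $|v_x^\top A_{xy}v_y|\le\frac12(|v_x|^2+|v_y|^2)$. The second follows because the double commutator has blocks $(\psi_x-\psi_y)^2A_{xy}$. ∎

**Theorem 2.2.** *Let $A$ be any SPD matrix, and let $X$ and $Y$ be disjoint sets of sites. For every $k\ge1$,*
$$\sigma_k(A;X,Y)\le2\exp\Big(-\frac{k}{9\operatorname{cap}(X,Y)}\Big).$$

*Proof.* If the capacity is zero, no path joins $X$ to $Y$, and all the $\sigma_i$ vanish. We may therefore assume that the capacity and $\sigma_k$ are positive.

Let $\chi$ attain the capacity, with $0\le\chi\le1$. Fix an integer $J\ge1$, and define
$$U_0=X,\qquad U_i=\{\chi>1-i/J\},\qquad\psi_i=\min\{1,(J\chi-J+i)_+\}\qquad(1\le i\le J).$$
The sets $U_i$ increase and avoid $Y$. The function $\psi_i$ equals one on $U_{i-1}$ and zero outside $U_i$. The $\psi_i$ are nondecreasing functions of $\chi$ with sum $J\chi$, so
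$$\sum_{i=1}^J\mathcal D(\psi_i)\le J^2\operatorname{cap}(X,Y).\tag{2.3}$$
All the forms $e_{U_i}$ are positive definite on $\mathcal V_k$.

Fix $i$ and write $\psi=\psi_i$. Choose a basis $h^1,\dots,h^k$ of $\mathcal V_k$ that is orthonormal for $e_{U_i}$. Let $v^b$ attain the minimum defining $e_{U_i}(h^b)$. The minimizer depends linearly on $h$, so the $v^b$ are $A$-orthonormal. Hence $H=\sum_bv^b(v^b)^\top$ satisfies $H\preceq A^{-1}$ and $AHA\preceq A$. In particular,
$$\sum_b|v_x^b|^2\le\nu_x,\qquad\sum_b|(Av^b)_x|^2\le|x|\le\nu_x.\tag{2.4}$$
The vector $\psi v^b$ agrees with $h^b$ on $U_{i-1}$. By (2.2) and Lemma 2.1,
$$\sum_be_{U_{i-1}}(h^b)\le\sum_x\psi_x^2\sum_b(v_x^b)^\top(Av^b)_x+\tfrac12\mathcal D(\psi).$$
If $x$ and all sites coupled to it lie in $U_i$, then $(Av^b)_x=(Ah^b)_x=0$. Any other site with $\psi_x\ne0$ is coupled to a site $y$ with $\psi_y=0$. By (2.4), it contributes at most $\nu_x(\psi_x-\psi_y)^2$. The right-hand side is therefore at most $\frac32\mathcal D(\psi)$.

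This bounds the trace of $e_{U_{i-1}}$ relative to $e_{U_i}$. Taking determinants on $\mathcal V_k$, the arithmetic–geometric mean inequality gives
$$\Big(\frac{\det e_{U_{i-1}}}{\det e_{U_i}}\Big)^{1/k}\le\frac{3\mathcal D(\psi_i)}{2k}.$$
Multiply over $i$, and use $e_{U_J}(h)\le h^\top Ah$ and (2.3):
$$\sigma_k^2\le(\sigma_1^2\cdots\sigma_k^2)^{1/k}\le\prod_{i=1}^J\frac{3\mathcal D(\psi_i)}{2k}\le\Big(\frac{3J\operatorname{cap}(X,Y)}{2k}\Big)^J.$$
With $J=\lfloor2k/(3e\operatorname{cap}(X,Y))\rfloor$ we obtain $\sigma_k^2\le e^{-J}$, which also holds if $J=0$. Since $\sqrt e<2$ and $3e<9$, the theorem follows. ∎

### 2.3. The rate is optimal

Let $0<\mu\le1$. The matrix with entries $e^{-\mu|a-b|}$, $0\le a,b\le m$, has a tridiagonal inverse whose diagonal entries are at most $\coth\mu$. Let $A$ be the direct sum of $k$ copies of this inverse. Let $X$ and $Y$ consist of the left and right ends of the $k$ chains.

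Then $\sigma_k=e^{-\mu m}$, and a linear $\chi$ gives $\operatorname{cap}(X,Y)\le2k\coth(\mu)/m$. Since $2\mu\coth\mu<3$,
$$\sigma_k\ge\exp\big(-3k/\operatorname{cap}(X,Y)\big).$$
Here $k$ is arbitrary, and $k/\operatorname{cap}(X,Y)\to\infty$ as $m\to\infty$.

### 2.4. Two-level preconditioner analysis

Scale both diagonal blocks of $T$, as in [20], and apply (1.1) to $X$, keeping the first $k$ singular vectors. The reduction to $2\times2$ blocks shows that the preconditioned eigenvalues are $1$ and $1-\sigma_i^2$ for $i>k$. This is a case of the two-level formula of [12]. Theorem 2.2 turns it into an a priori bound on the condition number $\kappa$:
$$1-\kappa^{-1}=\sigma_{k+1}^2\le4\exp\Big(-\frac{2k}{9\operatorname{cap}(X,Y)}\Big).$$

### 2.5. Contrast with related work

Decay at a rate given by a condenser capacity is classical for the widths of analytic functions [19]. Theorem 2.2 gives an upper bound of that form with no analytic structure.

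Comparing determinants of energies across nested layers is an idea of Li and Wang [15], also used in [10]. Summing over an orthonormal family is familiar from dimension estimates for harmonic functions [5]. Those arguments use local energy integrals, together with Poincaré or eigenvalue inequalities. Here the forms $e_U$ replace the local energies, and (2.4) replaces the analytic inequalities. The multilevel proof below also uses the exponential conjugation of Combes and Thomas [6].

## 3. Hierarchical multilevel algorithm

We number the levels from fine to coarse. A *spaND partition* divides the sites, at each level $j=0,\dots,\ell$, into *interfaces* and *subdomains*, subject to three rules.

- At level $0$ every site is an interface. At level $\ell$ there are no interfaces.
- Every set of level $j$ is a union of sets of level $j-1$. Every interface of level $j$ is a union of interfaces of level $j-1$.
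- Distinct subdomains of the same level are not coupled in $A$.

Two interfaces of the same level are *neighbors* if they are coupled in $A$, or if both are coupled to one subdomain of that level. Let $\Delta\ge2$ be such that every interface has fewer than $\Delta$ neighbors.

**Algorithm (spaND with the full second-order scheme [3, 12]).** Scale the sites so that $A_{xx}=I$. For $j=1,\dots,\ell$:

1. Eliminate the remaining variables of each subdomain of level $j$.
2. Scale each interface $p$ of level $j$ by the Cholesky factor $Z_p$ of its diagonal block. Call the trailing matrix $\widehat S_j$.
3. Apply (1.1) to each interface $p$ in turn. Take for $Q_c$ the left singular vectors of the current block $S_{pw}$ with singular values greater than $\varepsilon$. Call the resulting trailing matrix $S_j$.

We put $S_0=A$. We write $r_p$ for the number of variables kept in $p$, with $r_x=|x|$ at level $0$. The output is a factorization $M=LL^\top\approx A$. The first-order scheme has the same trailing matrices [12], so our rank bounds apply to it as well.

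A subdomain of level $j-1$ that is coupled to a subdomain of level $j$ lies inside it. It follows by induction that eliminating a subdomain affects only the interfaces coupled to it, and that $\widehat S_j$ and $S_j$ couple only neighbors. Their diagonal blocks are identities, so
$$\|\widehat S_j\|\le\Delta,\qquad\|S_j\|\le\Delta.\tag{3.1}$$
Throughout this section,
$$0<\varepsilon<1,\qquad\beta=\Delta^2\varepsilon^2,\qquad\theta=\log(2\sqrt\Delta/\varepsilon)\ge1.$$

### 3.1. Accuracy of the factorization

Follow a vector $v\in\mathbb R^n$ through the changes of variables. Neither elimination nor (1.1) changes the coordinates of the other clusters. Hence the coordinates of an interface $q$ depend only on the entries of $v$ in $q$. We denote them by $\widehat R_qv$ before sparsification, and by $R_qv=Q_c^\top\widehat R_qv$ afterwards. At level $0$, $R_xv=v_x$. Let $\widehat R^j$ and $R^j$ collect these maps over the interfaces of level $j$.

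Write $|F_pv|^2$ for the error term in (1.1) when $p$ is sparsified, and set
$$N_j=\sum_{p\text{ of level }j}F_p^\top F_p,\qquad M_j=A+N_1+\dots+N_j.$$
At every stage, $v^\top Av$ plus the errors made so far equals $|u|^2+\xi^\top S\xi$. Here $u$ collects the eliminated coordinates, $\xi$ collects the remaining ones, and the map $v\mapsto(u,\xi)$ is invertible. Consequently $M=M_\ell$, and
$$\widehat S_j^{-1}=\widehat R^jM_{j-1}^{-1}(\widehat R^j)^\top,\qquad S_j^{-1}=R^jM_j^{-1}(R^j)^\top,\qquad A=M_0\preceq M_1\preceq\cdots\preceq M_\ell.\tag{3.2}$$
The monotonicity in (3.2) comes from the second-order scheme. It ensures that an upper bound on an inverse, once established, remains valid at all later levels.

Let $p$ have level $l$, and let $W_p$ be the union of its neighbors. Elimination can only decrease diagonal blocks, so (3.1) gives $\|Z_q\|^2\le\Delta$ for every $q$. Therefore
$$|F_pv|^2\le\Delta\varepsilon^2\sum_{\substack{q\subset W_p\\ \text{level }l-1}}|R_qv|^2,\qquad v^\top N_lv\le\beta|R^{l-1}v|^2.\tag{3.3}$$
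The next lemma shows that the factor $\Delta$ does not accumulate over the levels.

**Lemma 3.1.** *If $p$ is an interface of level $l$ and $k\le l$, then*
$$|R_pv|^2\le\Delta(1+\beta)^{l-k}\sum_{\substack{q\subset p\\ \text{level }k}}|R_qv|^2.$$
*Moreover,*
$$A\preceq M\preceq\Big(1+\Delta\big((1+\beta)^\ell-1\big)\sum_x\nu_x\Big)A.\tag{3.4}$$

*Proof.* We use induction on $l$, the case $l=k$ being trivial. We may assume that $v$ is supported in $p$. Since $(\widehat S_l)_{pp}=I$,
$$|R_pv|^2\le|\widehat R_pv|^2=(\widehat R^lv)^\top\widehat S_l(\widehat R^lv).$$
The trailing energy $\xi^\top S\xi$ does not increase under elimination or scaling. By (1.1), a sparsification increases it by at most the error term. After level $k$ it is at most $\Delta|R^kv|^2$. By (3.3) and the induction hypothesis,
$$|R_pv|^2\le\Delta|R^kv|^2+\beta\sum_{i=k}^{l-1}|R^iv|^2\le\Delta\Big(1+\beta\sum_{t=0}^{l-k-1}(1+\beta)^t\Big)|R^kv|^2.$$
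Summing the geometric series gives the first claim.

Taking $k=0$ and using (3.3), we get $\|M-A\|\le\Delta((1+\beta)^\ell-1)$. Since $\|A^{-1}\|\le\sum_x\nu_x$, (3.4) follows. ∎

### 3.2. Ranks on an arbitrary graph

For an interface $q$ of level $k$, define
$$\tau_q=\operatorname{tr}(S_k^{-1})_{qq}=\operatorname{tr}(R_qM_k^{-1}R_q^\top).$$
This is the weight (1.2) of $q$ in the matrix $S_k$. Thus $\tau_q\ge r_q$, and $\tau_x=\nu_x$ at level $0$.

Suppose that $q$ lies in an interface $q^+$ of level $k+1$. Let $B_q$ be the union of the interfaces of level $k+1$ within two neighbor steps of $q^+$, and let $o_q(\chi)=\max_{B_q}\chi-\min_{B_q}\chi$. If $q$ lies in a subdomain of level $k+1$, put $o_q(\chi)=0$. Define
$$\mathcal D_k(\chi)=\sum_{q\text{ of level }k}\tau_q\,o_q(\chi)^2,\qquad\mathcal N_j(\chi)=\sum_{k<j}(j-k)^3(1+\beta)^{j-k}\mathcal D_k(\chi).$$

The accumulated error need not be small relative to $A$. We only need to control its double commutators.

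**Lemma 3.2.** *Let $0\le\chi\le1$ and $0\preceq H\preceq M_{j-1}^{-1}$. Let $f$ and $g$ have Lipschitz constants $L_f$ and $L_g$ on $[0,1]$. Then*
$$\big|\operatorname{tr}\big(H[f(\chi),[g(\chi),M_{j-1}-A]]\big)\big|\le12\Delta^3L_fL_g\,\varepsilon^2\mathcal N_j(\chi).$$

*Proof.* Write $\|B\|_H^2=\operatorname{tr}(BHB^\top)$. By (3.2), $\|R_q\|_H^2\le\tau_q$ for every interface of level less than $j$.

Fix an interface $p$ of level $l$, with $1\le l<j$ and $W_p\ne\emptyset$. Choose a site $x_*\in W_p$, and a site $x_q$ in each interface $q\subset W_p$. Let $\mathcal D_{k,p}$ be the part of the sum $\mathcal D_k(\chi)$ over $q\subset W_p$, and put
$$b_p=\Delta\sum_{k<l}(1+\beta)^{(l-k)/2}\,\mathcal D_{k,p}^{1/2}.$$
We claim that if $\psi(x_*)=0$ and $|\psi_x-\psi_y|\le\lambda|\chi_x-\chi_y|$ on $W_p$, then
$$\|F_p\psi\|_H\le\lambda\varepsilon b_p.\tag{3.5}$$

To see this, write $\psi=\sum_{k<l}\psi^{(k)}$ on $W_p$, where $\psi^{(k)}$ is constant on each interface $q$ of level $k$. Its value there is $\psi(x_q)-\psi(x_{q^+})$ for $k<l-1$, and $\psi(x_q)$ for $k=l-1$. In both cases the modulus is at most $\lambda o_q(\chi)$. In the second case this uses $W_p\subset B_q$.

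A function that is constant on $q$ can be taken outside $R_q$. Hence (3.3) and Lemma 3.1 give
$$\|F_p\psi^{(k)}\|_H^2\le\Delta^2\varepsilon^2(1+\beta)^{l-k}\lambda^2\mathcal D_{k,p}.$$
The triangle inequality proves (3.5).

Now put $\varphi=f(\chi)-f(\chi_{x_*})$ and $\psi=g(\chi)-g(\chi_{x_*})$. Subtracting constants does not change commutators. Expanding and applying the Cauchy–Schwarz inequality gives
$$\big|\operatorname{tr}(H[\varphi,[\psi,F_p^\top F_p]])\big|\le2\|F_p\varphi\|_H\|F_p\psi\|_H+2\|F_p\varphi\psi\|_H\|F_p\|_H.$$
Let $o$ be the oscillation of $\chi$ on $W_p$. The product $\varphi\psi$ satisfies (3.5) with $\lambda=2L_fL_go$. Also $o\le o_q(\chi)$ for each $q\subset W_p$ of level $l-1$, so (3.3) gives $o\|F_p\|_H\le\varepsilon b_p$. The right-hand side is therefore at most $6L_fL_g\varepsilon^2b_p^2$.

Since $\sum_{t\ge1}t^{-2}<2$,
$$b_p^2\le2\Delta^2\sum_{k<l}(l-k)^2(1+\beta)^{l-k}\mathcal D_{k,p}.$$
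Each $q$ lies in $W_p$ for at most $\Delta$ interfaces $p$ of level $l$. Summing over $p$ and $l$ completes the proof. ∎

**Theorem 3.3.** *Let $A$ be any SPD matrix with any spaND partition, and let $0<\varepsilon<1$. Let $p$ be an interface of level $j\ge1$. Let $0\le\chi\le1$ equal one on $p$ and zero on the other interfaces of level $j$. Put*
$$\mathcal B_p=\mathcal D(\chi)+16\Delta^4\varepsilon\,\mathcal N_j(\chi).$$
*Then*
$$r_p\le\theta^2\mathcal B_p,\qquad\tau_p\le r_p+\mathcal B_p.\tag{3.6}$$

*Proof.* Let $X=p$, and let $Y$ be the union of the other interfaces of level $j$. If $Y$ is empty, then $r_p=\tau_p=0$. Otherwise write $P=M_{j-1}$, and use the notation of Section 2.1 with $P$ in place of $A$. In particular, $\sigma_i=\sigma_i(P;X,Y)$.

By (3.2), $\widehat S_j^{-1}$ is the restriction of the form $P^{-1}$ to a subspace supported in $X$ and a subspace supported in $Y$. In turn, $S_j$ is a restriction of the form $\widehat S_j$ to a subspace of each interface. Therefore
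$$\sigma_i(S_j;p,w)\le\sigma_i(\widehat S_j;p,w)\le\sigma_i.\tag{3.7}$$

*The bound on $r_p$.* The block that is truncated is $(\widehat S_j)_{pw}$ multiplied on the right by a matrix with orthonormal columns. By (3.1) and (3.7), its $i$-th singular value is at most $\sqrt\Delta\,\sigma_i$. Hence $\sigma_i>\varepsilon/\sqrt\Delta=2e^{-\theta}$ for $i\le r_p$.

Put $D=e^{\theta\chi}$ and
$$K=\tfrac12[D,[D^{-1},P]]=P-\tfrac12(DPD^{-1}+D^{-1}PD).$$
Let $h\in\mathcal V_{r_p}$ and $v=Dh$. The vector $Ph$ is supported in $Y$, where $D=1$. Thus
$$v^\top(P-K)v=h^\top D^2Ph=h^\top Ph.$$
On the other hand, $D=e^\theta$ on $X$, so
$$v^\top Pv\ge e_X(v)=e^{2\theta}e_X(h)\ge4h^\top Ph.$$
It follows that $v^\top Kv\ge\frac34v^\top Pv$ on the $r_p$-dimensional space $D\mathcal V_{r_p}$.

Set $\gamma_x=\theta^2\sum_{y\sim x}(\chi_x-\chi_y)^2$, so that $\sum_x\nu_x\gamma_x=\theta^2\mathcal D(\chi)$. Let $\mathcal W$ be the subspace of $D\mathcal V_{r_p}$ that vanishes at all sites with $\gamma_x>1$. Then
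$$r_p\le\dim\mathcal W+\sum_{\gamma_x>1}\nu_x\gamma_x.\tag{3.8}$$
Let $H=\sum_bv^b(v^b)^\top$ for a $P$-orthonormal basis of $\mathcal W$. We have $H\preceq P^{-1}\preceq A^{-1}$ and $\frac34\dim\mathcal W\le\operatorname{tr}(HK)$.

Split $K$ according to $P=A+(P-A)$. The part coming from $A$ has blocks $(1-\cosh\theta(\chi_x-\chi_y))A_{xy}$. Only pairs with $\gamma_x,\gamma_y\le1$ contribute to the trace, and $\cosh t-1\le\frac34t^2$ for $|t|\le1$. We bound this part by Lemma 2.1.

For the other part, apply Lemma 3.2 with $f(t)=e^{\theta t}$ and $g(t)=e^{-\theta t}$. Here $L_fL_g=\theta^2e^\theta=2\sqrt\Delta\,\theta^2/\varepsilon$. Together the two bounds give
$$\tfrac34\dim\mathcal W\le\tfrac34\sum_{\gamma_x\le1}\nu_x\gamma_x+12\Delta^{7/2}\theta^2\varepsilon\,\mathcal N_j(\chi).$$
With (3.8), this proves $r_p\le\theta^2\mathcal B_p$.

*The bound on $\tau_p$.* Now take $H=G_{\cdot Y}G_{YY}^{-1}G_{Y\cdot}$, where $G=P^{-1}$. Then $0\preceq H\preceq P^{-1}$ and $\chi PH=0$. Moreover $H_{XX}=G_{XX}-T_{XX}^{-1}$. By (2.1) and (3.7),
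$$\tau_p-r_p\le\sum_i\frac{\sigma_i^2}{1-\sigma_i^2}=\operatorname{tr}(T_{XX}H_{XX}).$$
For any $h$, the vector $\chi h$ equals $h$ on $X$ and zero on $Y$. Hence $h_X^\top T_{XX}h_X\le(\chi h)^\top P(\chi h)$. By (2.2) and Lemmas 2.1 and 3.2,
$$\operatorname{tr}(T_{XX}H_{XX})\le-\tfrac12\operatorname{tr}(H[\chi,[\chi,P]])\le\tfrac12\mathcal D(\chi)+6\Delta^3\varepsilon^2\mathcal N_j(\chi)\le\mathcal B_p.\qquad∎$$

The conjugation in this proof amplifies earlier errors by a factor of order $1/\varepsilon$. Because those errors are of order $\varepsilon^2$, a small factor $\varepsilon$ remains in $\mathcal B_p$.

The following consequence involves only the weighted graph and its partition.

**Corollary 3.4.** *Let $\Lambda\ge1$, and assign a number $u_q$ to each interface, with $u_x=\nu_x$ at level $0$. Suppose that each interface $p$ of level $j\ge1$ has a function $\chi$ as in Theorem 3.3 with*
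$$\mathcal D(\chi)\le u_p,\qquad\sum_{q\text{ of level }k}u_q\,o_q(\chi)^2\le\Lambda u_p\quad(k<j).$$
*If $192\Delta^4\ell^4\Lambda\theta^2\varepsilon\le1$, then $r_p\le4\theta^2u_p$ for every interface.*

*Proof.* We show $\tau_p\le4\theta^2u_p$ by induction on the level. Since $(1+\beta)^\ell\le3$, the induction hypothesis gives $\mathcal N_j(\chi)\le12\ell^4\Lambda\theta^2u_p$. Thus $\mathcal B_p\le2u_p$, and (3.6) gives $\tau_p\le2\theta^2\mathcal B_p$. ∎

### 3.3. Restriction to a patch

The rank of an interface depends only on the nearby part of $A$. This lets us replace the weights $\nu_x$ by smaller local ones.

Call a union $\Omega$ of sets of level $j$ a *patch of level $j$* if no level-$j$ subdomain outside $\Omega$ is coupled to $\Omega$. It is then also a patch of every lower level. Up to level $j$, steps performed outside $\Omega$ leave the principal submatrix on $\Omega$ unchanged.

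These principal submatrices therefore form a run of the algorithm on $A_{\Omega\Omega}$, with the same matrices $Z_p$ and $Q_c$. The discarded blocks consist of columns of the original blocks $E$, so their norms are at most $\varepsilon$.

The arguments above use the truncation rule only through $\|E\|\le\varepsilon$, except where $r_p$ is identified as a number of singular values. Let a superscript $\Omega$ refer to the restricted run. For $p\subset\Omega$ of level $j$, we obtain
$$\tau_p^\Omega\le r_p+\mathcal B_p^\Omega,\qquad\text{and}\qquad r_p\le\theta^2\mathcal B_p^\Omega\quad\text{if }W_p\subset\Omega.\tag{3.9}$$
The condition $W_p\subset\Omega$ ensures that the restricted run contains the whole block row of $p$. It holds for the patch $\Omega_p$ formed by $p$, its neighbors, and all subdomains coupled to any of them.

### 3.4. Ranks on a lattice

A *lattice matrix* in dimension $d\ge2$ has its sites in $\{1,\dots,s\}^d$, with $A_{xy}=0$ whenever $\|x-y\|_\infty>1$. A site may hold any number of unknowns, and lattice points may be unused. A matrix on a quasi-uniform mesh takes this form when its vertices are grouped into small boxes.

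Let $\ell=\lceil\log_2s\rceil+1$, and choose a shift $z\in\{0,\dots,2^\ell-1\}^d$. For $1\le j<\ell$, the hyperplanes $x_i\equiv z_i\pmod{2^j}$ divide space into cubes. The subdomains of level $j$ are the open cubes. The interfaces are their relatively open faces of all lower dimensions, and they are processed in lexicographic order. At level $\ell$ all sites form one subdomain. Neighbors lie in a common closed cube, so we may take $\Delta=5^d$.

Let $\nu(m)$ be the largest weight (1.2) of any principal submatrix of $A$ on the sites of a cube of side $4m$. Weights decrease on passing to a principal submatrix, so $\nu(m)\le\max_x\nu_x$.

**Theorem 3.5.** *There are constants $C$ and $\varepsilon_0>0$, depending only on $d$, with the following property. Let $A$ be any SPD lattice matrix and let $0<\varepsilon\le\varepsilon_0$. Put $\eta=\varepsilon^{1/6}$, $m=2^j$ and*
$$\rho(m)=C\log^2(1/\varepsilon)\,m^{d-2+\eta}\log(2m).$$

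*(a) For every shift, every interface of level $j$ satisfies $r_p\le\rho(m)\,\nu(m)$.*

*(b) For a uniformly random shift and every $a\ge1$,*
$$\mathbb E\sum_{p\text{ of level }j}r_p^a\le\rho(m)^a\,m^{-d}\sum_x\nu_x^a.$$

*(c) For a uniformly random shift,*
$$0\le\mathbb E\log\det(A^{-1}M)\le C\varepsilon^2\log^2(1/\varepsilon)\sum_x\nu_x.$$

*Proof.* Distances are in the maximum norm, and constants depend only on $d$. Let $\Sigma_j$ be the set of points of $\mathbb R^d$ that lie on at least two hyperplanes of level $j$.

*Choice of $\chi$.* If $p\subset\Sigma_j$, take the indicator function of $p$. Otherwise, after a translation and a permutation of coordinates, $p$ lies in the face $\{x_1=0,\ 0<x_i<m\text{ for }i\ge2\}$. Put $b(x)=\min_{i\ge2}\min(x_i,m-x_i)$, and define
$$\chi(x)=\big(1-|x_1|/b(x)\big)_+\ \text{ if }b(x)>0,\qquad\chi(x)=0\ \text{ otherwise}.$$
This function equals one on $p$ and zero on the other interfaces. It is locally Lipschitz outside $\Sigma_j$. Where it is positive, $\operatorname{dist}(x,\Sigma_j)\le b(x)$, so $\|\nabla\chi\|_1\le2/\operatorname{dist}(x,\Sigma_j)$ almost everywhere.

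In both cases, the oscillation of $\chi$ on a set $B$ of diameter at most $\delta$ is at most $C\delta/(\delta+\operatorname{dist}(B,\Sigma_j))$. For $q$ of level $k<j$, the set $B_q$ contains $q$ and has diameter at most $C2^k$. Define
$$\pi_{pq}=\big(1+2^{-k}\operatorname{dist}(q,\Sigma_j)\big)^{-2}\ \text{ if }\operatorname{dist}(p,q)\le C2^j,\qquad\pi_{pq}=0\ \text{ otherwise}.$$
Then
$$\mathcal D(\chi)\le C\sum_x\pi_{px}\nu_x,\qquad\mathcal D_k(\chi)\le C\sum_{q\text{ of level }k}\pi_{pq}\tau_q.\tag{3.10}$$

*Sums of $\pi_{pq}$.* Let $t=j-k$ and $\lambda\ge1$. Among the level-$k$ interfaces within $C2^j$ of $p$, at most $C\lambda^22^{t(d-2)}$ lie within $\lambda2^k$ of $\Sigma_j$. Conditionally on $z\bmod2^k$, a given $q$ lies within $\lambda2^k$ of $\Sigma_j$ with probability at most $C\lambda^24^{-t}$. Summing over dyadic $\lambda\le2^t$ gives
$$\sum_q\pi_{pq}\le Ct\,2^{t(d-2)},\qquad\mathbb E\Big[\sum_p\pi_{pq}\ \Big|\ z\bmod2^k\Big]\le Ct\,4^{-t}.\tag{3.11}$$

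*The recursion.* For (a), fix the level $J$ to be estimated. For $j\le J$, let $T_j$ be the maximum of $2^{-j(d-2)}\tau_p^\Omega$ over all level-$j$ patches $\Omega$ that fit in a cube of side $4\cdot2^J$, and all level-$j$ interfaces $p\subset\Omega$. These patches include each $\Omega_p$, and $T_0\le\nu(2^J)$. By (3.9)–(3.11), for $j\ge1$,
$$T_j\le C_1\theta^2\Big(jT_0+\varepsilon\sum_{k<j}(j-k)^4(1+\beta)^{j-k}T_k\Big),\tag{3.12}$$
where we may take $C_1\ge1$.

For (b), put instead
$$T_j=2^{-j(d-2)}\Big(2^{jd}\,\mathbb E\sum_{p\text{ of level }j}\tau_p^a\Big)^{1/a}.$$
The numbers $\tau_q$ of level $k$ depend on the shift only through $z\bmod2^k$. Hölder's inequality and (3.11) therefore give
$$\mathbb E\sum_p\Big(\sum_q\pi_{pq}\tau_q\Big)^a\le\big(Ct\,2^{t(d-2)}\big)^a\,2^{-td}\,\mathbb E\sum_q\tau_q^a.$$
By (3.6), (3.10) and Minkowski's inequality, (3.12) holds again.

*Solution of the recursion.* Choose $\varepsilon_0$ so that, for all $\varepsilon\le\varepsilon_0$,
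$$\eta\le\tfrac14,\qquad1+\beta\le2^{\eta/2},\qquad C_1\theta^2\varepsilon\sum_{t\ge1}t^42^{-\eta t/2}\le\tfrac12.$$
This is possible because the last expression is $O(\theta^2\varepsilon\eta^{-5})=O(\theta^2\varepsilon^{1/6})$. Induction in (3.12) now yields
$$T_j\le2C_1\theta^2(j+1)2^{\eta j}\,T_0.$$
This proves (a) and (b).

For (c), the inequality $\log\det(I+B)\le\operatorname{tr}B$ for $B\succeq0$, together with (3.3), gives
$$0\le\log\det M_l-\log\det M_{l-1}\le\operatorname{tr}(M_{l-1}^{-1}N_l)\le\beta\sum_{q\text{ of level }l-1}\tau_q.$$
With $a=1$, the expected sum of $\tau_q$ over level $j$ equals $4^{-j}T_j$. Summing over the levels proves the claim. ∎

All eigenvalues of $A^{-1}M$ are at least one. If the mean weight is bounded, part (c) says that their logarithms are $O(\varepsilon^2\log^2(1/\varepsilon))$ on average. In this averaged sense, the second-order accuracy of [12] persists through any number of levels.

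### 3.5. Cost of the factorization and solve

On a lattice, each dense operation at level $j$ involves a bounded number of interfaces of level $j-1$. Each of these takes part in a bounded number of operations. The factorization thus costs $O(\sum_qr_q^3)$, where the sum is over all levels. Storing it, or applying $M^{-1}$, costs $O(\sum_qr_q^2)$.

**Corollary 3.6.** *Let $A$ be an SPD lattice matrix with $s^d=O(n)$ and $\nu(m)\le\nu_0\log(2m)$ for all $m\ge1$. Let $\varepsilon\le\varepsilon_0$, and put $c=\nu_0\log^2(1/\varepsilon)$. For every shift, the costs are as follows.*

| Dimension | Factorization | Storage and one application of $M^{-1}$ |
|---|---|---|
| $d=2$ | $O(c^3n)$ | $O(c^2n)$ |
| $d=3$ | $O(c^3n^{1+\varepsilon^{1/6}}\log^7n)$ | $O(c^2n)$ |

*If also $\varepsilon\le\log^{-6}n$, the three-dimensional factorization costs $O(c^3n\log^7n)$.*

*Proof.* Level $j$ has $O(n2^{-jd})$ interfaces. By Theorem 3.5(a), each keeps $O(c(j+1)^22^{j(d-2+\eta)})$ variables. Sum the squares and the cubes, using $\eta\le1/4$ and $2^{d\ell}=O(n)$. ∎

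**Corollary 3.7.** *Let $A$ be any SPD lattice matrix in three dimensions, and let $0<\delta<1$. Use a uniformly random shift and a tolerance*
$$\varepsilon\le\min\Big\{\varepsilon_0,\ \ell^{-6},\ \Big(\frac{\delta}{2\Delta^3\ell\sum_x\nu_x}\Big)^{1/2}\Big\}.$$
*Then $A\preceq M\preceq(1+\delta)A$ for every outcome of the shift. The expected cost of the factorization is*
$$O\Big(\ell^4\log^6(1/\varepsilon)\sum_x\nu_x^3\Big).$$
*The expected storage, and the expected cost of a solve, are $O(\log^4(1/\varepsilon)\sum_x\nu_x^2)$.*

*Proof.* We have $\beta\ell\le1$, so $(1+\beta)^\ell-1\le2\beta\ell$, and (3.4) gives the accuracy. For the costs, sum Theorem 3.5(b) over the levels with $a=3$ and $a=2$, noting that $2^{\eta\ell}\le2$. ∎

The algorithm never computes the weights. Choosing $\varepsilon$ requires only an upper bound on their sum, and that bound enters the cost through its logarithm.

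## 4. Examples and limitations

### 4.1. Elliptic systems

Suppose that the sites fill the cube, that $A$ has bounded diagonal blocks of bounded size, and that $A$ dominates a fixed positive multiple of the componentwise Dirichlet Laplacian. Standard resistance estimates for the lattice [16] give $\nu(m)=O(\log(2m))$ in two dimensions and $\nu(m)=O(1)$ in three.

Corollary 3.6 therefore covers the usual grid discretizations of diffusion and of clamped compressible elasticity, with measurable, uniformly elliptic coefficients. Any further bounded positive semidefinite lattice matrix may be added.

### 4.2. Unbounded contrast

Consider the seven-point Dirichlet problem with arbitrary edge conductances $a_e>0$. Let $\phi$ be a unit flow of finite energy from the origin to infinity in $\mathbb Z^3$. Thomson's principle [16] gives
$$(A^{-1})_{xx}\le\sum_e\phi_{e-x}^2/a_e,$$
where the sum is over the edges that meet the cube. The inequalities of Young and Hölder then yield
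$$\sum_x\nu_x^3\le C\Big(\sum_ea_e^6\Big)^{1/2}\Big(\sum_ea_e^{-6}\Big)^{1/2}.$$
Corollary 3.7 gives quasilinear expected cost whenever $a^6$ and $a^{-6}$ have bounded averages. The arrangement of the coefficients is arbitrary.

### 4.3. Matrices with large far-field ranks

Let $A_0$ consist of an independent five-point Dirichlet Laplacian on each horizontal plane of a cube. Let $A=A_0+B$, where $B$ is any positive semidefinite lattice matrix of bounded norm. Then $\nu(m)=O(\log(2m))$, and the bounds of Section 3.5 apply.

Take $B=0$, and place two cubes of side $s/5$ next to each other, at distance $s/5$ from each other and from the boundary. In each plane, the Green's function is bounded below between the two cross sections and has bounded average within each. Testing with indicator vectors gives one singular value per plane that is bounded away from zero.

The well-separated block thus has numerical rank of order at least $s=n^{1/3}$, while its capacity is $O(s\log s)$. The polylogarithmic far-field ranks of elliptic theory are absent here, yet spaND is still a quasilinear direct solver.

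### 4.4. Four dimensions

The restriction of Corollary 3.7 to three dimensions reflects an obstacle that any such factorization would face.

**Proposition 4.1.** *Consider four-dimensional SPD lattice matrices with at most three unknowns per site, $s^4=O(n)$ and $\max_x\nu_x=O(\log n)$. Suppose that their log-determinants can be computed to additive error $n^{-13}$ in $O(n^\gamma)$ arithmetic operations, where $\gamma\ge1$. Then a triangle in a graph with $k$ vertices can be detected in $O(k^{2\gamma})$ arithmetic operations.*

The proof is in Appendix A. A factorization into triangular and orthogonal factors with $A\preceq M\preceq(1+n^{-14})A$ supplies the log-determinant to this accuracy. A four-dimensional version of Corollary 3.7 would therefore detect triangles in expected nearly quadratic time, which no known algorithm achieves.

## 5. Conclusions

For every SPD matrix, the numerical rank of a scaled off-diagonal block is bounded by a capacity times the logarithm of the inverse tolerance. This capacity is determined by the graph of the matrix and by the diagonal blocks of $A$ and $A^{-1}$.

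The second-order scheme allows a bound of this kind to be carried through the multilevel factorization. Its errors are positive semidefinite, so bounds on the inverse persist. They are also quadratic in the tolerance, so they remain small after the amplification needed to count singular values above that tolerance. For the lattice matrices of Corollaries 3.6 and 3.7, this gives complexity bounds for spaND with no assumption on the ranks.

Several questions remain. At a fixed tolerance we do not obtain a bounded condition number, and our three-dimensional exponent $1+\varepsilon^{1/6}$ falls short of the conjectured quasilinear cost. The constant $\varepsilon_0$ supplied by the proof is much smaller than the tolerances used in practice. We have not analyzed the pivoted QR with a relative threshold used in [12]. Finally, the weights can grow polynomially for fourth-order and curl–curl problems, and there our bounds need not improve on nested dissection.

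## Appendix A. Proof of Proposition 4.1

Detecting triangles through spectral sums such as the log-determinant is an idea of Musco et al. [17]. We realize it on a lattice with small weights.

Add isolated vertices so that $k=m^2$, with $m$ large, and label the vertices by $u\in\{1,\dots,m\}^2$. Let $\Gamma=\{-2m,\dots,2m\}^2$. To each $u$ associate three *sheets* in $\mathbb Z^2\times\mathbb Z^2$:
$$\{(u,a):a\in\Gamma\},\qquad\{(a,u):a\in\Gamma\},\qquad\{(a,u+a):a\in\Gamma\}.$$
Sheets of the same type are disjoint, and two sheets of different types meet in exactly one point. Give each sheet one unknown at each of its points. There are $n=\Theta(k^2)$ unknowns, at most three per site, in a cube of side $O(m)$.

Let $L_\Gamma$ be the graph Laplacian of the square grid $\Gamma$. Its effective resistances are $O(\log m)$ [16]. Hence the diagonal of its pseudoinverse is at most $g=C\log m\ge1$, for an absolute constant $C$. Put $\mu=1/(2g|\Gamma|)$. Then
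$$(L_\Gamma+\mu I)^{-1}=2g\,\mathbf 1\mathbf 1^\top+G_\perp,\qquad0\preceq G_\perp\preceq L_\Gamma^+,$$
so all entries of this inverse lie in $[g,3g]$. Let $A_0$ consist of one copy of $L_\Gamma+\mu I$ on each sheet.

Define a symmetric zero–one matrix $B$ as follows. Whenever two sheets of different types have adjacent labels in the given graph, couple their two unknowns at the common site. Then $\|B\|\le2$. The matrix $K=A_0^{-1}B$ has real eigenvalues, of modulus at most $2/\mu\le n$.

Set $t=n^{-4}$ and $A_\pm=A_0\pm tB$. These are lattice matrices with $A_\pm\succeq A_0/2$, so their weights are $O(\log n)$. They can be assembled in $O(n)$ operations.

Since $B$ couples only distinct sheets, $\operatorname{tr}K=0$. The trace of $K^3$ is a sum of nonnegative terms, and a term is positive only if it passes through three pairwise coupled sheets. Hence $\operatorname{tr}K^3=0$ if the graph has no triangle, and $\operatorname{tr}K^3\ge g^3\ge1$ if it has one. Expanding the logarithm gives
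$$\log\det A_+-\log\det A_-=\tfrac23t^3\operatorname{tr}K^3+O\big(n(tn)^5\big)=\tfrac23n^{-12}\operatorname{tr}K^3+O(n^{-14}).$$
Two log-determinants with error at most $n^{-13}$ distinguish the two cases. ∎
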